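# The quantum Fourier transform of almost every permutation is classically hard to sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantum Fourier Transform (QFT) over the symmetric group has been proposed as a source of super-exponential speedups for probabilistic modeling over permutations. We show that it is classically hard to simulate already on a single basis state $|\sigma\rangle$, and that one statistic of $\sigma$ governs the hardness. The *width* $w$ of $\sigma$ is the largest number of objects that it carries forward across one cut of $1,\dots,n$. The measured output of the QFT can be sampled classically in time $n^{O(w+1)}$. In contrast, for *every* sequence of permutations with $w\ge n^{\Omega(1)}$, no efficient classical sampler achieves even a large multiplicative error, unless the polynomial hierarchy collapses. This covers almost all permutations, and explicit ones such as the reversal. The hardness extends to every nonnegative state that puts noticeable weight on one wide permutation, including posteriors built by diffusion and conditioning. For the other proposed uses of these posteriors we give classical algorithms with polynomial overhead, which is only quadratic for generative modeling. Hardness for a single permutation under constant total variation error remains open.

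## I. INTRODUCTION

Rankings and assignments of identities to tracks are permutations, and harmonic analysis on the symmetric group $\mathbb S_n$ is an established way to model their distributions [2–4]. Classical implementations keep only a few low frequencies, because the full spectrum has $n!$ entries. A quantum computer applies the whole transform with polynomially many gates [5,6]. Belis, Crognaletti, Argenton, Grossi and Schuld [1] used this QFT to prepare an exact Bayesian posterior over permutations as a quantum state. They suggested three uses for the state: sampling permutations, finding the most likely one, and sampling in Fourier space. They left open whether any of these is classically hard.

The size of the spectrum does not settle the question. Over an Abelian group, measuring the transform of a basis state just gives a uniformly random frequency. For $\mathbb S_n$, Fourier sampling of single coset states does not solve graph isomorphism [7]. Normalized characters can be estimated classically [8]. So can the matrix elements of two-row representations [9], and their sampling problem is easy when the output is sparse [10].

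Existing hardness results choose a special input state or circuit. Deciding whether a character vanishes is hard [11]. Approximate Fourier sampling of suitable conjugacy-class states is hard under an average-case conjecture [12], although some classes are easy [13]. Singlet/triplet measurements and related exchange models become universal under postselection [14–16]. We know of no previous hardness result for sampling the $\mathbb S_n$-QFT of a basis state.

In this work we prove that every permutation of polynomially large width is a hard input, as is every probabilistic model with noticeable weight on such a permutation (Theorem 1, Sec. III). Permutations of small width are easy (Theorem 3). We also give classical algorithms for the remaining readouts of Ref. [1] (Theorem 2, Sec. IV). Among those readouts, a superpolynomial advantage can therefore come only from strong Fourier sampling.

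The main difficulty is that the reduction cannot choose the input. The whole computation must be encoded in the measurement *outcome*, and it must survive the interference of all the objects that it does not use. We encode it in a fault-tolerant spin network, and choose outcomes for which the unused objects act as weak local noise.

As in the standard results on exact sampling [17,18], Theorem 1 concerns multiplicative or very small additive error. It needs no average-case conjecture.

## II. FUNDAMENTALS

### A. Young's orthogonal form

We use the following standard facts [19]. The irreducible representation $\rho_\lambda$, for $\lambda\vdash n$, has dimension $d_\lambda$ and an orthonormal basis $|T\rangle$ indexed by standard tableaux of shape $\lambda$. The *content* $c_T(i)$ is the column index minus the row index of the entry $i$. The transposition $s_i=(i\ \,i+1)$ acts by

$$
s_i|T\rangle=\Delta^{-1}|T\rangle+\sqrt{1-\Delta^{-2}}\,|s_iT\rangle,\qquad \Delta=c_T(i+1)-c_T(i). \tag{1}
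$$

The Jucys–Murphy elements $X_k=\sum_{j<k}(j\ k)$ satisfy $X_k|T\rangle=c_T(k)|T\rangle$, and these eigenvalues determine $T$.

Let $T|_k$ be the subtableau with entries in $[k]=\{1,\dots,k\}$. For a tableau $t$ of shape $\kappa\vdash k$, the element

$$
E_t=\frac{d_\kappa}{k!}\sum_{g\in\mathbb S_k}\langle t|g|t\rangle\,g \tag{2}
$$

acts in each $\rho_\lambda$ as the projector onto the span of the $|T\rangle$ with $T|_k=t$.

We write $\operatorname{dist}$ for Hamming distance, both for words and for permutations. A statement in square brackets denotes its indicator.

### B. Fourier sampling

We identify a real unit vector $\psi$ with the group algebra element $\sum_\sigma\psi(\sigma)\sigma$. Applying the QFT and measuring gives two tableaux of a common shape $\lambda$, with probability

$$
P_\psi(S,T)=\frac{d_\lambda}{n!}\,\langle S|\psi|T\rangle^2 . \tag{3}
$$

This is *strong* Fourier sampling. *Weak* Fourier sampling reports only $\lambda$. For a basis state we write $P_\sigma$.

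*Error model.* A distribution $Q$ **$\Gamma$-simulates** $P$ if every event $\mathcal E$ satisfies

$$
\Gamma^{-1}P(\mathcal E)-(n!)^{-2}\le Q(\mathcal E)\le\Gamma P(\mathcal E)+(n!)^{-2}. \tag{4}
$$

The cost of the QFT is polylogarithmic in the inverse error, so a quantum computer $1$-simulates $P_\sigma$ in polynomial time.

*Width.* We call the pairs $(i,\sigma(i))$ the *strands* of $\sigma$, and define

$$
w(\sigma)=\max_k\ \#\{i\le k:\sigma(i)>k\}.
$$

Equally many strands cross each cut in the two directions. The reversal $i\mapsto n+1-i$ has width $\lfloor n/2\rfloor$. By the hypergeometric tail bound, all but an exponentially small fraction of permutations have width at least $n/5$.

### C. The quantum model

The algorithm of Ref. [1] starts from a nonnegative unit vector $\psi_0$, which is either the identity $|e\rangle$ or a state supported on $N$ data points. It applies a block-encoding of $G=G_r\cdots G_1$, where we take $r\le\operatorname{poly}(n)$. Each $G_j$ is of one of two kinds:

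1. *Diffusion:* the transition matrix of a lazy random transposition.
2. *Conditioning:* a diagonal matrix with efficiently computable entries in $[0,1]$.

The success probability and the output state are

$$
\mathcal P=\|G\psi_0\|_2^2,\qquad \psi=G\psi_0/\sqrt{\mathcal P}. \tag{5}
$$

Amplitude amplification uses on the order of $\mathcal P^{-1/2}$ rounds. This description includes both the amplitude encoding and the Born encoding of Ref. [1].

## III. CONSTRUCTING THE HARD EVENTS

**Theorem 1 (Every wide permutation is hard).** *Fix $\epsilon>0$. For all large $n$, let $\psi_n$ be a nonnegative unit vector on $\mathbb S_n$ and let $\sigma_n\in\mathbb S_n$ satisfy*

$$
w_n:=w(\sigma_n)\ge n^\epsilon,\qquad \psi_n(\sigma_n)\ge 2^{-w_n^{1/500}}\,\|\psi_n\|_1 .
$$

*If polynomial-size randomized classical circuits $2^{w_n^{1/500}}$-simulate $P_{\psi_n}$, then the polynomial hierarchy collapses to its third level. In particular, this applies to $\psi_n=|\sigma_n\rangle$.*

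The sequences need not be computable, and the circuits may depend on them arbitrarily. We have not optimized the exponent.

The proof divides the strands of $\sigma_n$ into three groups. A set of $m$ strands that cross a cut forwards carries a tensor network. A set of $L$ strands that cross it backwards forms a *frame*, which lets the outcome specify the wiring of the network. All other strands are *spectators*.

### A. A fault-tolerant spin network

For even $m$, the $SU(2)$-invariant vectors of $(\mathbb C^2)^{\otimes m}$ form the representation of shape $\kappa=(m/2,m/2)$. A tableau $t$ of this shape is therefore a tensor with $m$ legs. For a word $u$ of length $m$, define $\nu(u)\ge0$ by

$$
\nu(u)^2=\sum_{g\in\mathbb S_m:\ u\circ g=u}\operatorname{sgn}(g)\,\langle t|g|t\rangle. \tag{6}
$$

If a letter occurs at least three times, then $\nu(u)=0$, since three qubits cannot be antisymmetrized. Otherwise, put $|\varepsilon\rangle=|01\rangle-|10\rangle$ and note that $1-\mathrm{SWAP}=|\varepsilon\rangle\langle\varepsilon|$. Then $\nu(u)$ is the norm of the tensor that remains after each pair of legs with the same letter is contracted with $\langle\varepsilon|$.

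For a polynomial $f$ over $\mathbb F_2$, let $\operatorname{gap}f=\sum_x(-1)^{f(x)}$.

**Claim 1 (Stable network).** *There are integers $C,K\ge2$ with the following property. Let $f$ have degree at most three in $q$ variables, with $\operatorname{gap}f\ne0$, and let $m\ge Cq^{10}$ be even. In time $\operatorname{poly}(m)$ one can compute a tableau $t$ of shape $(m/2,m/2)$, a word $y$ containing each letter of $[m/2]$ twice, and a rational $\theta\ge K^{-m}$, such that*

$$
\nu(y)^2=\theta\,(\operatorname{gap}f)^2,\qquad \nu(u)\le K^{\operatorname{dist}(u,y)}\,\nu(y)\quad\text{for all }u.
$$

(See App. A for the proof.)

The inequality is the essential part. The value $\nu(y)$ may be small because of extensive cancellation, and a few wiring faults must not undo that cancellation.

### B. Wiring by a frame

**Claim 2 (Frame).** *For even $m$ there are an integer $L$ with $m\le L=O(m^4)$, a partition $\lambda$ of $M=L+m$, and a number $\zeta_m\ge d_\lambda/(M!\,m!)$ with the following property. Let $t,y$ be as in Claim 1, and let $\pi\in\mathbb S_M$ map $[m]$ onto $\{L+1,\dots,M\}$. There is a set $\mathcal A$ of pairs of tableaux of shape $\lambda$, decidable in polynomial time from $t,y,\pi$, such that*

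$$
\frac34\le\frac{P_\pi(\mathcal A)}{\zeta_m\,\nu(y)^2}\le\frac54,\qquad
P_\tau(\mathcal A)\le(2K)^{2\operatorname{dist}(\tau,\pi)}P_\pi(\mathcal A)\quad\text{for all }\tau\in\mathbb S_M .
$$

(See App. B for the proof.)

The frame fills columns of very different heights. Two network strands that are then placed in the same column are antisymmetrized, while strands in different columns barely interact. Any pairing of the legs can be selected in this way, whatever the order in which $\pi$ delivers them.

### C. Spectators

We place all spectators in the first row. Let $A=\{a_1<\dots<a_M\}$ and $B=\{b_1<\dots<b_M\}$ be subsets of $[n]$ whose elements are at least $\ell$, where $\ell\ge4M$. For a tableau $T$ of shape $\lambda\vdash M$, let $T^A$ have first row $[n]\setminus A$, and below it a copy of $T$ with each $i$ replaced by $a_i$. This is a standard tableau of shape $\Lambda=(n-M,\lambda)$.

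**Claim 3 (Spectators act as local noise).** *There are real numbers $N_T$ and $N'_S$, whose squares differ from $1$ by at most $(1+8M/\ell)^M-1$, such that for every $\sigma\in\mathbb S_n$,*

$$
N'_SN_T\,\langle S^B|\sigma|T^A\rangle=\sum_{\tau\in\mathbb S_M}g_\tau\,\langle S|\tau|T\rangle .
$$

*With $\delta_i=[\sigma(a_i)=b_{\tau(i)}]$, the coefficients $g_\tau=g_\tau(\sigma,S,T)$ satisfy*

$$
\Big|g_\tau-\prod_{i=1}^M\delta_i\Big|\le\prod_{i=1}^M(\delta_i+8/\ell)-\prod_{i=1}^M\delta_i .
$$

(See App. C1 for the proof.)

It remains to choose $A$. Let $\sigma_*$ have width $w$, attained at the cut $k$, and put $\ell=\lfloor w/2\rfloor$. Let $F_+$ consist of the $\ell$ largest $i\le k$ with $\sigma_*(i)>k$. Among the $i>k$ with $\sigma_*(i)\le k$, let $F_-$ consist of the $\ell$ with the largest images. All these indices and their images are at least $\ell$.

For $\psi\ge0$ and a set $A$ of size $M$, define

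$$
\Psi(A)=\sum_{\sigma:\ \sigma|_A=\sigma_*|_A}\psi(\sigma),\qquad
\Omega(A)=\sum_\sigma\psi(\sigma)\prod_{a\in A}\omega_a(\sigma),
$$

where

$$
\omega_a(\sigma)=[\sigma(a)=\sigma_*(a)]+2K\,[\sigma(a)\in\sigma_*(A\setminus\{a\})]+16KM/\ell .
$$

The signal will be proportional to $\Psi$, and $\Omega-\Psi$ will bound the noise.

**Claim 4 (Choice of strands).** *Let $m\le w^{1/17}$ be a sufficiently large even integer, with $L,M$ as in Claim 2. Suppose that $\|\psi\|_1\le2^{m/2}\psi(\sigma_*)$. Then some set $A$, made of $m$ elements of $F_+$ and $L$ elements of $F_-$, satisfies $\Omega(A)\le\frac32\Psi(A)$.*

(See App. C2 for the proof.)

### D. Proof of Theorem 1

Write $\psi=\psi_n$, $\sigma_*=\sigma_n$, $w=w_n$ and $\Gamma=2^{w^{1/500}}$. Let $m$ be the largest even integer not exceeding $w^{1/17}$. For large $n$, Claim 4 provides a set $A$. Put $B=\sigma_*(A)$ and define $\pi$ by $\sigma_*(a_i)=b_{\pi(i)}$. The first $m$ elements of $A$ lie in $F_+$ and map to the last $m$ elements of $B$, so Claim 2 applies to $\pi$. None of these choices depends on a polynomial $f$.

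*The event.* Let $f$ have degree at most three, nonzero gap, and at most $w^{1/200}$ variables. For large $n$, Claims 1 and 2 provide $t,y,\theta$ and $\mathcal A$. Define

$$
\mathcal E=\{(S^B,T^A):(S,T)\in\mathcal A\}.
$$

Consider the following vectors in $\mathbb R^{\mathcal A}$:

$$
v_\tau(S,T)=\sqrt{d_\lambda/M!}\;\langle S|\tau|T\rangle,\qquad
v(S,T)=\sqrt{d_\lambda/M!}\;N'_SN_T\langle S^B|\psi|T^A\rangle .
$$

We have $\|v_\tau\|^2=P_\tau(\mathcal A)$, so Claim 2 gives $\|v_\tau\|\le(2K)^{\operatorname{dist}(\tau,\pi)}\|v_\pi\|$. Claim 3 gives the entrywise bound

$$
|v-\Psi v_\pi|\le\sum_\sigma\psi(\sigma)\sum_\tau\Big(\prod_i(\delta_i+8/\ell)-[\tau=\pi]\prod_i\delta_i\Big)\,|v_\tau| .
$$

Enlarging the sum over $\tau$ to all maps $[M]\to[M]$ shows that

$$
\sum_\tau(2K)^{\operatorname{dist}(\tau,\pi)}\prod_i(\delta_i+8/\ell)\le\prod_{a\in A}\omega_a(\sigma).
$$

The triangle inequality now yields

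$$
\|v-\Psi v_\pi\|\le(\Omega-\Psi)\,\|v_\pi\|\le\tfrac12\Psi\,\|v_\pi\| .
$$

Since $M^2/\ell\to0$, we have $(N'_SN_T)^2=1+o(1)$ uniformly. By Eq. (3), for large $n$,

$$
\frac16\le\frac{P_\psi(\mathcal E)}{\zeta\,\theta\,(\operatorname{gap}f)^2}\le6,\qquad
\zeta=\frac{d_\Lambda\,M!}{n!\,d_\lambda}\,\zeta_m\Psi^2 . \tag{7}
$$

The number $\zeta$ does not depend on $f$. Because $\Psi\ge\psi(\sigma_*)\ge2^{-m/2}$, we have $\zeta\theta\ge(2K)^{-m}/(n!\,m!)$. This is much larger than $\Gamma(n!)^{-2}$, so the additive term in Eq. (4) is negligible. The sampler's probability $Q(\mathcal E)$ is therefore within a factor $O(\Gamma)$ of $\zeta\theta(\operatorname{gap}f)^2$.

*Approximate counting.* Stockmeyer's theorem [22] states that the acceptance probability of a randomized circuit can be estimated within a factor of $2$ in randomized polynomial time with an NP oracle. Take as advice the sampler, $A$, $B$, $\pi$ and $\lfloor\log_2\zeta\rfloor$. Membership in $\mathcal E$ is efficiently decidable, so we can estimate $(\operatorname{gap}f)^2$ within a factor $O(\Gamma)$.

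Now suppose that $f$ has $q\le w^{1/400}$ variables, which we ensure by taking $n\ge q^{400/\epsilon}$. Apply the estimate to the sum of $\lfloor w^{1/400}\rfloor$ copies of $f$ on disjoint variables. Gaps multiply, so taking a root gives $|\operatorname{gap}f|$ within a factor $1+o(1)$.

*The collapse.* Such estimates are #P-hard by a standard argument [18,23]. We recall it to check that zero gaps are never needed. Let $x$ be the number of satisfying assignments of a circuit, and let $j\le x$ be an integer, initially zero. The odd number $2(x-j)+1$ is a GapP function. Introducing a variable for each gate, and a multiplier variable that enforces its quadratic equation, expresses a known power of two times this number as the gap of a cubic polynomial.

Estimate $x-j+\frac12$ within a factor $1.1$, divide the estimate by $1.1$, and add the integer part to $j$. This never overshoots $x$, and it removes at least a third of $x-j$. Polynomially many repetitions determine $x$.

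Hence $\mathsf P^{\#\mathsf P}\subseteq\mathsf P^{\mathsf{NP}}/\mathrm{poly}$, after amplifying and fixing the random bits. Toda's theorem [24] gives $\Sigma_2^p\subseteq\mathsf P^{\mathsf{NP}}/\mathrm{poly}$. The Karp–Lipton theorem [25], relative to an NP-complete oracle, then gives $\mathsf{PH}=\Sigma_3^p$. ∎

## IV. CONSEQUENCES FOR THE QUANTUM MODEL

### A. Generative modeling, most likely permutations, and frequencies

Three readouts of the state in Eq. (5) have classical counterparts. Sampling paths to simulate circuits without interference is a known technique [26,27], and Roth [28] compares coherent spectral filters with classical postprocessing. Here a symmetric acceptance rule reproduces the quantum success probability exactly.

**Theorem 2 (Classical readouts).** *Assume that one can evaluate $\psi_0$ and sample from $\psi_0^2$.*

*(a) A classical trial that runs the chain twice accepts with probability exactly $\mathcal P$. On acceptance, it outputs $\sigma$ with probability exactly $\psi(\sigma)^2$.*

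*(b) Suppose that $\psi_0$ is given by $N$ nonzero amplitudes. In time $\operatorname{poly}(n,N/\mathcal P,1/\delta)$ one can find, with high probability, a $\sigma$ with $\psi(\sigma)\ge(1-\delta)\max\psi$. In the same time one can perform weak Fourier sampling within total variation distance $\delta$.*

*Proof.* Each $G_j$ is symmetric and nonnegative, with column sums at most one. We regard it as a Markov step that may abort.

(a) Draw $x$ from $\psi_0^2$. Run $G_1,\dots,G_r$ to reach $\sigma$, and then $G_r,\dots,G_1$ to reach $x'$. If no step aborts, accept $\sigma$ with probability

$$
a(x,x')=\frac{2\psi_0(x)\psi_0(x')}{\psi_0(x)^2+\psi_0(x')^2},
$$

with $0/0=0$. Averaging over the exchange of $x$ and $x'$, the probability of accepting $\sigma$ is

$$
\sum_{x,x'}\psi_0(x)^2a(x,x')\,G_{\sigma x}G_{\sigma x'}
=\sum_{x,x'}\psi_0(x)\psi_0(x')\,G_{\sigma x}G_{\sigma x'}=\mathcal P\,\psi(\sigma)^2 .
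$$

(b) A forward run from $\psi_0/\|\psi_0\|_1$ samples the subprobability distribution $h=G\psi_0/\|\psi_0\|_1$, which is proportional to $\psi$. It satisfies

$$
\max h\ge\|h\|_2^2\ge\mathcal P/N. \tag{8}
$$

A histogram with entrywise error $\delta\mathcal P/(2N)$ finds an approximate mode. Polynomially many runs suffice, by Hoeffding's inequality and a union bound over $\mathbb S_n$.

The probability of the frequency $\lambda$ is proportional to $(d_\lambda^2/n!)\,a_\lambda$, where

$$
a_\lambda=\frac{\|\rho_\lambda(h)\|_F^2}{d_\lambda}=\sum_{x,x'}h(x)h(x')\,\frac{\operatorname{Tr}\rho_\lambda(x^{-1}x')}{d_\lambda}\in[0,1].
$$

The mean of $a_\lambda$ under the Plancherel measure $d_\lambda^2/n!$ is $\|h\|_2^2\ge\mathcal P/N$. That measure is sampled by applying the Robinson–Schensted algorithm to a uniform permutation. Normalized characters can be estimated to additive error $\eta$ in classical time $\operatorname{poly}(n,1/\eta)$ [8, Sec. 6]. Using pairs of forward runs, we can thus estimate $a_\lambda$ with mean absolute error at most $\delta\mathcal P/(4N)$. Accepting a Plancherel sample with this estimated probability, truncated to $[0,1]$, gives the result. ∎

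Generative modeling thus costs $\mathcal P^{-1}$ classical trials, against $\mathcal P^{-1/2}$ quantum rounds.

### B. Strong Fourier sampling

**Corollary 1 (Hard posteriors).** *Consider any sequence of models (5) with $N/\mathcal P\le\operatorname{poly}(n)$ whose most likely permutation has width at least $n^\epsilon$. Strong Fourier sampling of these models takes quantum polynomial time. It cannot be $\operatorname{poly}(n)$-simulated by polynomial-size classical circuits unless the polynomial hierarchy collapses.*

*Proof.* By Eq. (8) and $\|h\|_1\le1$, the most likely permutation has $\psi(\sigma)/\|\psi\|_1\ge\mathcal P/N$. Apply Theorem 1. ∎

A condition on the width is necessary.

**Theorem 3 (Narrow permutations are easy).** *If $w(\sigma)\le w$, any entry $\langle S|\sigma|T\rangle$ can be computed to polynomially many bits in time $n^{O(w+1)}$. If $\psi$ is given by $N$ nonzero amplitudes, all on permutations of width at most $w$, then $P_\psi$ can be $1$-simulated classically in time $\operatorname{poly}(N)\,n^{O(w+1)}$.*

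(See App. D for the proof.)

This includes, for every shape, the permutations of bounded support proposed as hard instances in Ref. [8, Hypothesis 1]. It also distinguishes the two initializations of Ref. [1]. Starting from $|e\rangle$, a total of $d$ diffusion steps reaches at most $n^{2d}$ permutations, all of width at most $d$. Strong Fourier sampling then takes classical time $n^{O(d+1)}$, which is quasipolynomial for $d=O(\log n)$. Starting from a dataset, one typical ranking is already hard.

### C. Constant error

A uniform prior and a general conditioning predicate give a separation that tolerates constant error. It comes from embedding Abelian Fourier sampling.

**Proposition 1.** *Let $F:\{0,1\}^k\to\{0,1\}$ be nonzero, and let $n\ge k^3$ be even. Put $x_i(\sigma)=\sigma(n-k+i)\bmod2$ and $\psi(\sigma)\propto F(x(\sigma))$. For $(S,T)\sim P_\psi$, the set $J=\{i:c_T(n-k+i)\le n/2\}$ has a law within total variation distance $O(k^2/n)$ of the Boolean Fourier distribution $\hat F(J)^2/\sum_{J'}\hat F(J')^2$.*

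(See App. E for the proof.)

Take $F(x)=[x_k=f(x_1,\dots,x_{k-1})]$. One conditioning step prepares $\psi$ from the uniform state with probability close to $1/2$. Half of the Fourier weight of $F$ lies on sets containing $k$, where it reproduces the Fourier distribution of $(-1)^f$. For cubic $f$, sampling that distribution within a small constant error collapses the polynomial hierarchy, under the average-case conjecture on gaps of Ref. [23].

## V. DISCUSSION

*Where the hardness lies.* A single permutation can be copied and sampled at no cost, so the hardness in Theorem 1 belongs to the transform itself. It resides in the matrix indices of the Fourier coefficients. The frequency of a basis state always has the Plancherel distribution, and the matrix indices have no Abelian counterpart.

*Low frequencies suffice.* All outcomes in the proof have one shape $\Lambda$, with only $M$ boxes below the first row. For a basis state this shape has probability $d_\Lambda^2/n!\le n^{2M}/n!$. By Eq. (7), the hard event has conditional probability $n^{-O(M)}$. For basis states the proof also allows $m$ to be an arbitrarily small power of $w$. Sampling $(S,T)$ at a *prescribed* frequency is therefore hard, for every wide sequence, even with total variation error $2^{-n^\delta}$ for any fixed $\delta>0$.

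*Open questions.* Our events are rare, and we do not rule out sampling $P_\sigma$ within constant total variation distance. We also do not settle the complexity of additively estimating matrix elements of general shapes [8]. For machine learning, the remaining question is whether a useful inference task needs the matrix indices. Theorem 2 shows that the other proposed readouts of this model offer at most a polynomial advantage.

## Appendix A: Details on the spin network

We prove Claim 1. The equality gadget and the use of a reference direction follow ideas from singlet/triplet computation [14]. The protection against faults uses secret sharing, as in private circuits [20]. Fault tolerance under postselection was used for sampling hardness in Ref. [21].

### 1. Gadgets

Let $D^k_j$ be the sum of all $k$-bit strings of weight $j$. Define the *blocks*

$$
R_k=\frac1{\sqrt{k+1}}\sum_{j=0}^k(-1)^j\binom kj^{-1}D^k_j\otimes D^k_{k-j}.
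$$

This is the unit singlet of two spins $k/2$. It spans the invariant vectors that are symmetric in the first $k$ legs.

The vectors $|t\rangle$ are the invariant joint eigenvectors of the total spins of the initial segments of legs. Each block is such an eigenvector, and a completed block has spin zero. A tensor product of blocks is therefore $\pm|t\rangle$, where $t$ is the concatenation of their tableaux.

A *gadget* is a tensor product of blocks and *pins* $|0\rangle,|1\rangle$, with some pairs of legs contracted by $\langle\varepsilon|$. A tensor is *realizable* if a gadget gives a nonzero multiple of it. We obtain the following in turn.

1. Contracting the last $k$ legs of $R_k$ with pins realizes each $D^k_j$.
2. Contracting a leg with one leg of $D^2_1$ applies the Pauli operator $Z$, up to sign. The unsigned contraction $\langle01|+\langle10|$ is therefore also available.
3. We have $R_2\propto|0011\rangle+|1100\rangle-\frac12D^2_1\otimes D^2_1$. Join legs $3,4$ of one copy to legs $1,2$ of another, by one signed and one unsigned contraction. The terms containing $D^2_1$ cancel, leaving a multiple of $|1100\rangle-|0011\rangle$. One $Z$ makes the signs equal.

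Encode a bit $x$ as $|x\bar x\rangle$. Contracting two encoded bits crosswise gives $\varepsilon(x,\bar x')\,\varepsilon(\bar x,x')=-[x=x']$. Encoded tensors can thus be wired as in an ordinary Boolean tensor network, up to an overall sign.

Up to the order of legs, the encoded equality tensor of arity $k$ is $\mathrm{EQ}_k=|0^k1^k\rangle+|1^k0^k\rangle$. Steps 1 and 3 realize $\mathrm{EQ}_1$ and $\mathrm{EQ}_2$. An unsigned contraction of an $\bar x$ leg of $\mathrm{EQ}_k$ with an $x$ leg of $\mathrm{EQ}_2$ gives $\mathrm{EQ}_{k+1}$.

To realize the constraint that exactly one of $x_1,\dots,x_k$ equals $1$, take one $\mathrm{EQ}_2$ for each $x_i$. By unsigned contractions, join one $\bar x_i$ leg of each to $D^k_1$, and one $x_i$ leg of each to $D^k_{k-1}$.

Finally, given $x_1,x_2,x_3$, introduce bits $e_\alpha$ for $\alpha\in\{0,1\}^3$. Require exactly one $e_\alpha$ to equal $1$. For each $i$, require exactly one of $x_i$ and the $e_\alpha$ with $\alpha_i=0$ to equal $1$. The unique solution is $e_\alpha=[\alpha=x]$. Applying $Z^a$ to $e_{111}$ realizes the *sign tensor* $(-1)^{a\,x_1x_2x_3}$, for $a\in\{0,1\}$.

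Fix one gadget for $\mathrm{EQ}_3$ and one for each sign tensor. For padding, we also use $R_1$ with its two legs contracted. These four gadgets have constant size, and their proportionality constants are nonzero with rational squares.

### 2. A stable Boolean network

The constant term of $f$ affects only the sign of its gap. Since $x^2=x$, we may assume that $f=\sum_{i,j,k}a_{ijk}x_ix_jx_k$. Replace each variable by the sum of $q$ new variables, its *shares*. This gives a polynomial $\tilde f$ of the same form on a set $V$ of $q^2$ variables.

For each ordered triple in $V^3$, take the sign tensor for its coefficient in $\tilde f$. Attach each of its three wires to a *port*, which is a tree of $\mathrm{EQ}_3$ tensors. Join every two ports of the same variable by a wire. There are $3q^6$ ports, each with $3q^4$ external wires, so the network has $O(q^{10})$ tensors. Its value is

$$
\mathcal Z=\operatorname{gap}\tilde f=2^{q^2-q}\operatorname{gap}f .
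$$

**Lemma 1.** *Delete $b$ tensors and fix the exposed wires to arbitrary bits. The resulting value is at most $2^{5b}|\mathcal Z|$ in absolute value.*

*Proof.* Call a triple *damaged* if its sign tensor, or a tensor in one of its ports, was deleted. Let $V_0$ be the set of variables in damaged triples, so that $|V_0|\le3b$.

Each connected component of the remaining equality tensors carries one bit. A variable outside $V_0$ has a single component, with no fixed wire. Deleting a tensor creates at most two additional components, so the variables in $V_0$ have at most $5b$ components in total. Fix the bits on these components, in one of at most $2^{5b}$ ways.

For each variable in $V_0$, its ports in undamaged triples are intact and pairwise joined, so they carry a common bit. Assign that bit to the variable, or zero if there is no such port. The undamaged triples then contribute $(-1)^{\tilde f}$, up to a sign that depends only on $V_0$. All other factors are constants in $\{0,\pm1\}$. The remaining sum is therefore zero or

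$$
\pm\sum_{x\in\{0,1\}^{V\setminus V_0}}(-1)^{\tilde f(x)} .
$$

If $|V_0|<q$, every original variable retains a free share, and this sum is $\pm2^{-|V_0|}\mathcal Z$. If $|V_0|\ge q$, its absolute value is at most $2^{q^2-q}\le|\mathcal Z|$, because $\operatorname{gap}f$ is a nonzero integer. ∎

### 3. From the network to a tableau

Replace the Boolean tensors by their gadgets, and pad to exactly $m$ legs. Let $\mathcal Z'$ be the value of the closed network. Up to sign, it is $\mathcal Z$ times the product of the gadget constants.

Suppose that $r$ contractions are left undone. They touch $b\le2r$ gadgets. Contract the untouched gadgets among themselves. Apart from their constants, this gives an encoded tensor with at most $3b$ wires, whose entries are bounded by Lemma 1. The touched gadgets consist of $O(b)$ unit vectors, and each of the $O(b)$ remaining contractions has norm $\sqrt2$. The resulting tensor thus has norm at most $2^{O(r)}|\mathcal Z'|$.

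We now remove the pins. The blocks and contractions are invariant and $\mathcal Z'\ne0$, so there are equally many pins of each kind, say $p$. The orthogonal projection of $|0^p1^p\rangle$ onto the invariant vectors is

$$
\int_{SU(2)}g^{\otimes2p}|0^p1^p\rangle\,dg=\frac{R_p}{\sqrt{p+1}} .
$$

Substituting this vector for the pins replaces every partially contracted network by its average over $SU(2)$. This preserves the closed value and does not increase any norm.

Let $\pm|t\rangle$ be the product of all the blocks, including $R_p$, and let $y$ label the contracted pairs. Then $\nu(y)^2=(p+1)\mathcal Z'^2=\theta(\operatorname{gap}f)^2$, for an efficiently computable rational $\theta\ge2^{-O(m)}$.

Finally, let $\operatorname{dist}(u,y)=r$ and $\nu(u)\ne0$. All but at most $r$ pairs of $y$ are pairs of $u$, and $u$ has at most $r$ other pairs. Hence $\nu(u)\le2^{r/2}\,2^{O(r)}\nu(y)$. ∎

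## Appendix B: Details on the frame

We prove Claim 2. Let $H$ be a sufficiently large constant multiple of $m^2$. Let $\mu$ have $m/2$ columns, of heights $(m/2)H,\dots,2H,H$, and put $L=|\mu|=O(m^4)$. Obtain $\lambda$ by adding two boxes to each column.

Let $\mathcal S$ be the set of tableaux of shape $\lambda$ in which the entry $\pi(i)$ lies in column $y_i$ for every $i\le m$. The first $L$ entries then form an arbitrary tableau of shape $\mu$, so $|\mathcal S|=d_\mu$. Put

$$
\mathcal A=\{(S,T):S\in\mathcal S,\ T|_m=t\},\qquad \zeta_m=\frac{d_\lambda d_\mu d_\kappa}{M!\,m!}.
$$

By Eqs. (2) and (3),

$$
P_\tau(\mathcal A)=\frac{d_\lambda}{M!}\sum_{S\in\mathcal S}\langle S|\tau E_t\tau^{-1}|S\rangle . \tag{B1}
$$

Let $r=\operatorname{dist}(\tau,\pi)$. The span of $\mathcal S$ is invariant under $\mathbb S_L$, so multiplying $\tau$ on the left by an element of $\mathbb S_L$ preserves (B1). We may thus assume that $\tau([m])\subseteq I=\{M-2m+1,\dots,M\}$. This does not alter values above $L$, so we still have $\tau(i)=\pi(i)$ for all but at most $r$ indices $i\le m$. Now $E=\tau E_t\tau^{-1}$ is a self-adjoint idempotent supported on permutations of $I$.

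### 1. Comparison with separated columns

Fix $S\in\mathcal S$. Let $W$ be spanned by the tableaux that agree with $S$ outside the entries in $I$. Those entries lie among the lowest $2m$ boxes of each column. Two of them in different columns therefore lie in different rows, and their contents differ by at least $H'=H-2m$. The tableaux of $W$ are consequently indexed by their column words $z:I\to[m/2]$, which run over all rearrangements of the word $z_S$ of $S$.

Let $W_0$ have an orthonormal basis $|z)$ indexed by the same words, with

$$
s_i|z)=\begin{cases}-|z)&z_i=z_{i+1},\\ |z\circ s_i)&z_i\ne z_{i+1}.\end{cases}
$$

This is the permutation representation on words, tensored with the sign representation, with each basis vector multiplied by $(-1)^{\operatorname{inv}(z)}$, where $\operatorname{inv}$ counts inversions. Hence $(z|g|z)=\operatorname{sgn}(g)[z\circ g=z]$. Equations (2) and (6) give

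$$
\|E|z)\|^2=\frac{d_\kappa}{m!}\,\nu\big(z\circ\tau|_{[m]}\big)^2 . \tag{B2}
$$

Let $z_0$ be the sorted word. Its stabilizer acts on $|z_0\rangle\in W$ by the sign character, by Eq. (1). Frobenius reciprocity gives an intertwiner $W_0\to W$ that sends $|z_0)$ to $|z_0\rangle$.

Take a shortest sequence of adjacent transpositions from $z_0$ to $z$. It has at most $2m^2$ steps, each of which exchanges different letters. By Eq. (1),

$$
|z\rangle=\prod_j\frac{s_{i_j}-\Delta_j^{-1}}{\sqrt{1-\Delta_j^{-2}}}\;|z_0\rangle,\qquad|\Delta_j|\ge H'.
$$

The intertwiner is thus onto, and so it has an inverse $J:W\to W_0$. Write $s-\Delta^{-1}=(1-s/\Delta)s$ and move the factors $s$ to the right. This gives

$$
J|z\rangle=\xi_z\prod_j(1-\tau_j/\Delta_j)\,|z),\qquad 1\le\xi_z\le\xi:=(1-H'^{-2})^{-m^2}.
$$

The $\tau_j$ are transpositions, and they are distinct because the sequence is reduced.

Regard $J$ as a matrix indexed by words. Let $Y$ be the sum of the permutation matrices by which the transpositions of $I$ act on words. Entrywise,

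$$
|J-1|\le\xi\sum_{k\ge0}(Y/H')^k-1 .
$$

For a matrix $R$, let $\|R\|_K$ be the largest row or column sum of $|R_{zz'}|K^{\operatorname{dist}(z,z')}$. This norm is submultiplicative and invariant under transposition, and $\|Y\|_K\le2m^2K^2$. If $H/m^2$ is a large enough constant, we obtain $\|J-1\|_K\le1/10$. It follows that $\|J^{-1}-1\|_K\le1/9$.

### 2. The probability of the event

Put $\beta^2=d_\kappa\nu(y)^2/m!$. The word $z_S\circ\tau|_{[m]}$ differs from $y$ in at most $r$ places. Claim 1 and Eq. (B2) therefore give

$$
\|E|z)\|\le K^{\,r+\operatorname{dist}(z,z_S)}\beta\qquad\text{for all }z.
$$

For $\tau=\pi$ we also have $\|E|z_S)\|=\beta$.

The matrix of $E$ on $W$ is $J^{-1}EJ$, where the middle factor is an orthogonal projector on $W_0$. Thus $\langle S|E|S\rangle$ is the inner product of $E(J^{-1})^{\mathsf T}|z_S)$ and $EJ|z_S)$. Both vectors lie within $K^r\beta/9$ of $E|z_S)$. Consequently,

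$$
\langle S|E|S\rangle\le\tfrac{100}{81}K^{2r}\beta^2,\qquad\text{and}\qquad
\langle S|E|S\rangle\ge\tfrac{62}{81}\beta^2\quad\text{if }\tau=\pi .
$$

Summing in (B1) gives the estimate for $P_\pi(\mathcal A)$. It also gives $P_\tau(\mathcal A)\le2K^{2r}P_\pi(\mathcal A)$, which proves the second inequality of Claim 2 for $r\ge1$. The case $r=0$ is trivial. ∎

## Appendix C: Details on the spectators

### 1. Proof of Claim 3

We construct $|T^A\rangle$ by successive Clebsch–Gordan steps. For two-row shapes, an explicit basis of this kind appears in Ref. [29].

Let $U=\mathbb R^M$ have basis $e_1,\dots,e_M$, and fix a copy of $\rho_\lambda$ in $U^{\otimes M}$. For an injection $\phi:[M]\to[n]$, let $\iota_\phi:U^{\otimes M}\to(\mathbb Re_0\oplus U)^{\otimes n}$ put factor $i$ at site $\phi(i)$ and $e_0$ at every other site. The vectors $\iota_\phi|T\rangle$ span the representation induced from $1\otimes\rho_\lambda$ on $\mathbb S_{n-M}\times\mathbb S_M$. By Pieri's rule, it contains $\rho_\Lambda$ exactly once. Define

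$$
\alpha_i(x)=\begin{cases}-1/(a_i-i-c_T(i))&x<a_i,\\ 1&x=a_i,\\ 0&x>a_i,\end{cases}
\qquad
\chi_T=\sum_{\phi}\ \prod_{i=1}^M\alpha_i(\phi(i))\ \iota_\phi|T\rangle .
$$

**Lemma 2.** *The vector $\chi_T$ is a real multiple $N_T|T^A\rangle$.*

*Proof.* It suffices to check the Jucys–Murphy eigenvalues. Let $\mathsf E_{uu'}$ be the sum of $|e_u\rangle\langle e_{u'}|$ over all sites, so that

$$
X_{k+1}=\sum_{u,u'\ge0}\mathsf E_{uu'}\otimes|e_{u'}\rangle\langle e_u| .
$$

For $k\le n$, put $j=|A\cap[k]|$ and $p=k-j$. Let $\Phi_k=\sum_\phi\prod_{i\le j}\alpha_i(\phi(i))\,\iota_\phi$, where $\phi$ runs over injections $[j]\to[k]$. This map commutes with $GL(U)$.

We prove the following by induction on $k$, the case $k=0$ being empty. If $\xi\in U^{\otimes j}$ satisfies $X_i\xi=c_T(i)\xi$ for $i\le j$, then $\Phi_k\xi$ has the eigenvalues of $T^A|_k$, and it is killed by $\mathsf E_{0u}$ for every $u\ge1$.

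If $k+1\notin A$, then $\Phi_{k+1}\xi=\Phi_k\xi\otimes e_0$. This vector is killed by each $\mathsf E_{0u}$. The element $X_{k+1}$ acts on it as $p$, which is the content of the next box in the first row.

If $k+1=a_{j+1}$, put $c=c_T(j+1)$. Write the eigenvector in $U^{\otimes(j+1)}$ as $\xi=\sum_{u\ge1}\xi_u\otimes e_u$. The induction hypothesis applies to each $v_u=\Phi_k\xi_u$. By the definition of $\alpha_{j+1}$,

$$
\Phi_{k+1}\xi=x-\frac{x'}{p-c},\qquad x=\sum_uv_u\otimes e_u,\qquad x'=\sum_u\mathsf E_{u0}v_u\otimes e_0 .
$$

The equation $X_{j+1}\xi=c\xi$ gives $\sum_{u'}\mathsf E_{u'u}v_{u'}=cv_u$. Using $[\mathsf E_{0u},\mathsf E_{u'0}]=\delta_{uu'}\mathsf E_{00}-\mathsf E_{u'u}$, we obtain

$$
\mathsf E_{0u}\sum_{u'}\mathsf E_{u'0}v_{u'}=(p-c)\,v_u .
$$

Hence $\mathsf E_{0u}$ sends both $x$ and $x'/(p-c)$ to $v_u\otimes e_0$, and so it kills $\Phi_{k+1}\xi$. The same identities give

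$$
X_{k+1}x=cx+x',\qquad X_{k+1}x'=(p-c)x+(p-1)x'.
$$

It follows that $\Phi_{k+1}\xi$ has eigenvalue $c-1$, which is the content of $a_{j+1}$ in $T^A$. The earlier eigenvalues are preserved because $\mathsf E_{u0}$ commutes with permutations. ∎

Define $\alpha'_i$ and $\chi'_S=N'_S|S^B\rangle$ in the same way from $S$ and $B$. We have $\sigma\iota_\phi=\iota_{\sigma\phi}$ and $\iota_{\phi\tau}=\iota_\phi\tau$, and injections with different images give orthogonal vectors. Therefore

$$
\langle\chi'_S|\sigma|\chi_T\rangle=\sum_\tau g_\tau\langle S|\tau|T\rangle,\qquad
g_\tau=\sum_{\phi\text{ injective}}\ \prod_i\alpha_i(\phi(i))\,\alpha'_{\tau(i)}(\sigma\phi(i)).
$$

Now $a_i-i-c_T(i)\ge a_i-2M\ge a_i/2$. Apart from its entry $1$ at $a_i$, the vector $\alpha_i$ thus has entries of size at most $2/\ell$, whose absolute values sum to at most $2$. The same holds for each $\alpha'_j$. Hence

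$$
\sum_x\big|\alpha_i(x)\,\alpha'_{\tau(i)}(\sigma x)\big|\le\delta_i+\frac2\ell+\frac2\ell+\frac4\ell .
$$

The absolute values of the terms of $g_\tau$ therefore sum to at most $\prod_i(\delta_i+8/\ell)$. If every $\delta_i=1$, the term with $\phi(i)=a_i$ equals $1$. This proves the bound on $g_\tau$.

Finally, take $\sigma=e$, $B=A$ and $S=T$. Since $|\langle T|\tau|T\rangle|\le1$, summing the bound over $\tau$ gives $|N_T^2-1|\le(1+8M/\ell)^M-1$. The same argument applies to $N'_S$. ∎

### 2. Proof of Claim 4

Draw $x_1,\dots,x_m$ from $F_+$ and $x_{m+1},\dots,x_M$ from $F_-$, uniformly and independently. Let $A$ be the set drawn, and let $\mathbf 1$ indicate that the draws are distinct.

Fix $\sigma$ and put $\gamma=\sigma_*^{-1}\sigma$. Let $p_\pm$ be the fraction of $F_\pm$ that $\gamma$ fixes. For distinct draws,

$$
\prod_{a\in A}\omega_a(\sigma)=\prod_i\Big([\gamma x_i=x_i]+2K\sum_{j\ne i}[\gamma x_i=x_j]+16KM/\ell\Big).
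$$

A term in the expansion specifies a set $I$ on which $\gamma x_i=x_i$, and a disjoint set $I'$ on which $\gamma x_i=x_{j(i)}$, with $j(i)\ne i$. If some $j(i)$ lies in $I$, the term vanishes for distinct draws, because $\gamma$ is injective. Otherwise the equations for $I'$ involve only coordinates outside $I$, so they are independent of the equations for $I$.

The graph with edges $\{i,j(i)\}$ has at least $|I'|$ nonisolated vertices. It thus contains a forest with at least $|I'|/2$ edges. Along each edge, either coordinate determines the other. The equations for $I'$ therefore hold with probability at most $\ell^{-|I'|/2}$. Summing the expansion gives

$$
\mathbb E\Big[\mathbf 1\prod_{a\in A}\omega_a(\sigma)\Big]\le(p_++\eta)^m(p_-+\eta)^L,\qquad
\eta=\frac{2KM}{\sqrt\ell}+\frac{16KM}{\ell}.
$$

Since $M=O(m^4)$ and $w\ge m^{17}$, we have $M\eta\to0$ as $m\to\infty$.

If $\min(p_+,p_-)<1/2$, the bound is at most $2^{-m}(1+2\eta)^M$. Otherwise it is at most $(1+2\eta)^Mp_+^mp_-^L$. In the latter case, the draws are distinct and all fixed by $\gamma$ with probability at least $(1-M^2/\ell)\,p_+^mp_-^L$. Summing over $\sigma$ with weights $\psi(\sigma)$ yields

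$$
\mathbb E[\mathbf 1\,\Omega]\le(1+o(1))\big(\mathbb E[\mathbf 1\,\Psi]+2^{-m}\|\psi\|_1\big).
$$

The term $\sigma=\sigma_*$ shows that $\mathbb E[\mathbf 1\,\Psi]\ge(1-o(1))\psi(\sigma_*)$, while $2^{-m}\|\psi\|_1\le2^{-m/2}\psi(\sigma_*)$. Hence $\mathbb E[\mathbf 1\,\Omega]\le(1+o(1))\,\mathbb E[\mathbf 1\,\Psi]$, and some distinct draw satisfies $\Omega\le\frac32\Psi$. ∎

## Appendix D: Details on narrow permutations

We prove Theorem 3.

*Matrix elements.* Sort the indices $i$ by $\max(i,\sigma(i))$, and let $\beta(i)$ be the resulting rank. At least $k-w$ indices have $\max(i,\sigma(i))\le k$, so $\beta(i)\ge\max(i,\sigma(i))-w$. Thus $\sigma=\alpha^{-1}\beta$, where neither $\alpha=\beta\sigma^{-1}$ nor $\beta$ moves an index backwards by more than $w$.

Any permutation with this property factors as $\gamma_n\cdots\gamma_1$, with $\gamma_k$ supported on $\{k,\dots,k+w\}\cap[n]$. Indeed, let $\gamma_k$ swap the object destined for position $k$ into place. That object starts at a position at most $k+w$, and the earlier swaps cannot move it beyond $k+w$.

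View a tableau as a chain of shapes $T_0\subset\dots\subset T_n$, with indices above $n$ read as $n$. By Eq. (1), $\gamma_k$ changes only the shapes numbered $k,\dots,k+w-1$. Its amplitudes depend only on those numbered $k-1,\dots,k+w$, and can be computed in a space of dimension at most $(w+1)!$. After $\gamma_1,\dots,\gamma_k$ have acted on $|T\rangle$, the shapes up to $k$ are final, and those from $k+w$ onwards are still those of $T$. Consequently,

$$
\langle S|\sigma|T\rangle=\sum_U\langle U|\alpha|S\rangle\langle U|\beta|T\rangle
$$

is a product of $n$ transfer matrices. The state at step $k$ is a pair of chains of box removals, from $S_{k+w}$ and from $T_{k+w}$, that end at a common shape of size $k$. There are at most $n^{2w}$ such states.

*Marginals.* Let $s,t$ be tableaux with $k$ boxes. By Plancherel's theorem,

$$
P_\sigma(S|_k=s,\ T|_k=t)=\|E_s\,\sigma\,E_t\|_2^2 .
$$

Delete the strands with $i>k$ and $\sigma(i)>k$, and renumber the remaining endpoints in order. This gives $\sigma'\in\mathbb S_{k+r}$ with $r\le w$ and $w(\sigma')\le w$. We have $\sigma=g\sigma'g'$, where $g$ and $g'$ fix $[k]$ pointwise. These commute with $E_s$ and $E_t$, so $\sigma$ and $\sigma'$ have the same marginal.

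In $\mathbb S_{k+r}$, that marginal is a sum over at most $n^{2w}$ extensions of $(s,t)$, and each term is computable as above. We can therefore sample $P_\sigma$ by adding one box to each tableau at a time.

*Superpositions.* The Cauchy–Schwarz inequality gives $P_\psi\le N\sum_\sigma\psi(\sigma)^2P_\sigma$ pointwise. Both sides are computable, so rejection sampling from this mixture succeeds with probability $1/N$. Using $N\operatorname{poly}(n)$ trials and polynomially many bits of precision makes the total variation error at most $(n!)^{-2}$. ∎

## Appendix E: Details on constant error

We prove Proposition 1. Equip functions on $\{0,1\}^k$ and on $\mathbb S_n$ with the $L^2$ norms of the uniform probability measures, and let $\mathcal IF=F\circ x$. The law of $x(\sigma)$ is pointwise within a factor $1+O(k^2/n)$ of uniform. Hence $\mathcal I^*\mathcal I=1+O(k^2/n)$, where all operator errors are in operator norm.

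Let $Y_i$ be right multiplication by $X_{n-k+i}/n$, and let $\mathbb E_i$ average over the bit $x_i$. Exchanging position $n-k+i$ with a position $j\le n-k$ replaces $x_i$ by the parity of $\sigma(j)$. Each parity occurs $n/2-O(k)$ times, and fewer than $k$ other transpositions contribute. Therefore

$$
Y_i\,\mathcal I=\mathcal I\,\mathbb E_i+O(k/n).
$$

Let $\Pi_i$ be the spectral projector of $Y_i$ onto eigenvalues above $1/2$. Both $Y_i\mathcal I(1-\mathbb E_i)$ and $(Y_i-1)\mathcal I\mathbb E_i$ are $O(k/n)$. So are $\Pi_i\mathcal I(1-\mathbb E_i)$ and $(1-\Pi_i)\mathcal I\mathbb E_i$, which gives

$$
\Pi_i\,\mathcal I=\mathcal I\,\mathbb E_i+O(k/n).
$$

Record the outcome of each of these $k$ two-outcome measurements in an ancilla. The recording maps are isometries, so the errors add up to $O(k^2/n)$. Jointly measuring the $\Pi_i$ gives the set $J$, since $Y_i$ has eigenvalue $c_T(n-k+i)/n$ on the Fourier basis vector $(S,T)$. Jointly measuring the $\mathbb E_i$ is Boolean Fourier sampling. ∎
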